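# Global Convergence of Asynchronous Stochastic Gradient Descent for Low-Rank Matrix Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Alecton is the stochastic gradient method of De Sa, Olukotun and Ré for low-rank least-squares problems. We prove that it converges from a random start when run asynchronously, in the style of Hogwild!. The result covers every target rank and samples of any rank, and it needs only a variance bound on the noise. For constant rank, accuracy and signal-to-noise ratio, $O(n\log n)$ steps reach the target with probability $1-O((1+\tau)n^{-1}\log n)$, where $\tau$ is the maximum delay. If the delays may depend on the samples, $\tau$ is replaced by $\tau^2$. We show that the resulting delay scales, $n$ and $\sqrt n$, are sharp. With no delay, our theorem removes the rank condition from the original result and lowers its dependence on the target rank from cubic to nearly linear.

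## 1 Introduction

We study the factorized stochastic problem
$$
\text{minimize }\ \mathbf E\|\tilde A-YY^T\|_F^2\quad\text{over }Y\in\mathbb R^{n\times p},
$$
where the random matrix $\tilde A$ has a symmetric mean $A$. The hard part is finding the leading eigenspace of $A$. Alecton [1] does so by drawing $Y_0$ at random and iterating $Y_{k+1}=(I+\eta\tilde A_k)Y_k$.

Let $\Delta$ be the gap below the $q$th eigenvalue of $A$, where $q\ge p$, and let $\sigma_a$ be the variance parameter recalled in Section 3. Suppose that $\gamma_0=2n\sigma_a^2p^2(p+\epsilon)\eta/(\Delta\epsilon)\le1$. The main theorem of [1] bounds the probability of not reaching accuracy $\epsilon$ within $K$ steps by
$$
Z_p(\gamma_0)+\frac{4n\sigma_a^2p^2(p+\epsilon)}{\Delta^2\gamma_0\epsilon K}\log\frac{np^2}{\gamma_0q\epsilon},\tag{1}
$$
where $Z_p$ is an explicit function with $Z_1(\gamma_0)\asymp\sqrt{\gamma_0}$. The theorem requires sequential execution, and it requires rank-one samples whenever $p>1$. Its authors ask whether a Hogwild! [3] version also converges at a good rate.

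We answer this question in the bounded-delay model, with a theorem that also improves (1) when there is no delay. Our contributions are these.

- **Asynchrony.** For $q=p$, up to a logarithmic factor, stale and inconsistent reads leave the order of our iteration bound unchanged for delays up to $n\sqrt{p/\epsilon}$. If the delays depend on the samples, the threshold is $\sqrt{np/\epsilon}$. We assume no sparsity.
- **Rank.** The samples may have any rank and may be non-symmetric and unbounded. The leading factor $p^3$ becomes $p$, under a stricter success criterion. We also control the last iterate.
- **Probability.** The term of (1) that decays like $1/K$ now decays exponentially. For constant $p=q$, the term $Z_p(\gamma_0)$ becomes $\tilde O(\gamma_0\epsilon/n)$.
- **Lower bounds.** Examples match the delay terms, the rank dependence of the last-iterate bound and, for $p=1$, the failure probability.

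### 1.1 Related Work

The closest work is by De Sa, Zhang, Olukotun and Ré [2]. They analyze Hogwild! Alecton for $p=1$ and entrywise sampling, assuming that the iterates stay in a bounded region. Once $\tau$ exceeds order $\epsilon^{-1/2}$, their iteration count grows in proportion to $\tau$. Our bound replaces the resulting product $n\tau$ by the sum $n+\tau$. Their delay model is not contained in ours, since it allows unbounded delays with a tail bound.

Liu et al. [9] study asynchronous streaming PCA through diffusion approximations. Wang, Hu and Wai [10] compute eigenspaces asynchronously by a different method, incremental aggregation. An additive cost of delay is known for convex problems and for finding stationary points [13, 14], but those results do not exclude saddle points.

Sequential Alecton generates the same subspaces as Oja's algorithm [17], whose theory has advanced considerably since [1]. Near-optimal rates were proved by Jain et al. [4] for $p=1$, by Allen-Zhu and Li [5] for rank-one samples, and by Huang, Niles-Weed and Ward [6] for samples of any rank. Pham, Rinaldo and Sarkar [7] treat rank-one samples with general step sizes. These theorems are stated for almost surely bounded samples. Gu, Kumar, Tian and Yang [8] need only a variance bound, and no eigengap, but treat only $p=1$. None of these analyses covers stale, inconsistent reads. In turn, they offer guarantees that ours does not imply, such as gap-free rates and sharper spectral-norm bounds for bounded samples.

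We borrow several tools:

- stopping a martingale at a failure event, from [1];
- viewing the run as one random matrix applied to an independent Gaussian start, from [4];
- tracking the matrix of tangents, from [5, 6];
- the perturbed-iterate model of asynchrony, from [11, 12];
- the shifted Gaussian estimate, a simple version of one in [16].

Absorbing delays into a larger state [15] and using Schur complements for linear-fractional recursions are classical ideas.

## 2 Algorithmic Derivation

Let several threads share the matrix $Y$, with each row read and incremented atomically. For $p=1$ this is the usual atomic addition of Hogwild!. Number the iterations in the order in which they finish reading.

> **Algorithm 1: Hogwild! Alecton, angular phase.**
> Draw $Y_0\in\mathbb R^{n\times p}$ uniformly subject to $Y_0^TY_0=I$. For $k=0,\dots,K-1$, some thread does the following.
> 1. Read the shared matrix, obtaining $\hat Y_k$.
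> 2. Draw a fresh independent sample $\tilde A_k$ with mean $A$.
> 3. Add $D_k=\eta_k\tilde A_k\hat Y_k$ to the shared matrix.

Let $Y_k$ be $Y_0$ plus the first $k$ updates, so that $Y_K$ is the output. We assume that a read misses only parts of the last $\tau$ updates. Then
$$
Y_{k+1}=Y_k+\eta_k\tilde A_k\hat Y_k,\qquad \hat Y_k=Y_k-\sum_{j=k-\tau}^{k-1}S_{k,j}D_j,\tag{2}
$$
where the diagonal 0–1 matrix $S_{k,j}$ marks the missed rows. We set $D_j=0$ for $j<0$ and $S_{k,j}=0$ for $j<k-\tau$.

The schedule $(S_{k,j})$ is *oblivious* if it is fixed in advance. It is *data-dependent* if each $S_{k,j}$ is an arbitrary function of $\tilde A_0,\dots,\tilde A_{k-1}$. Either kind may also use independent randomness, on which we condition. Neither may depend on $Y_0$.

Taking $\tau=0$ recovers Alecton. The radial phase of Alecton averages samples against a frozen matrix. Asynchrony does not affect it, so we do not revisit it.

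**Analysis.** A random start has overlap about $n^{-1/2}$ with the leading eigenspace. At the delays we allow, the bias from stale reads can be far larger than this overlap. We therefore do not try to show that the overlap grows at each step. We use instead the fact that (2) is linear in $Y_0$.

## 3 Convergence Analysis

Let $A$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Fix $p\le q<n$ with $\Delta=\lambda_q-\lambda_{q+1}>0$, and let $U$ project onto the top $q$ eigenvectors. Fix $\epsilon\in(0,1]$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

**Definition 1.** The *error* of $Y$ is
$$
\phi(Y)=\operatorname{tr}\big(Y^T(I-U)Y\,(Y^TUY)^{-1}\big),
$$
with $\phi(Y)=\infty$ if $Y^TUY$ is singular. The *failure event* $F_K$ is that $\phi(Y_k)>\epsilon$ for all $k\le K$.

The error is the sum of the squared tangents of the principal angles. Thus $\phi(Y)\le\epsilon$ implies $\|UYz\|^2\ge(1-\epsilon)\|Yz\|^2$ for all $z$, which is the success criterion of [1].

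**Condition 1 (Variance).** There are numbers $\lambda\ge\|A\|$ and $V\ge V_U\ge0$ such that, for all $k$ and $y$,
$$
\mathbf E\|(\tilde A_k-A)y\|^2\le V\|y\|^2,\qquad \mathbf E\|U(\tilde A_k-A)y\|^2\le V_U\|y\|^2 .
$$

The angular part of the Alecton Variance Condition (AVC) of [1] asks that $\mathbf E[y^T\tilde A^TW\tilde Ay]\le\sigma_a^2\operatorname{tr}(W)\|y\|^2$ for every $W\succeq0$ commuting with $A$. Take $W$ to be the projector onto an eigenvector, then $I$, then $U$. This shows that AVC implies Condition 1 with
$$
\lambda=\sigma_a,\qquad V=n\sigma_a^2,\qquad V_U=q\sigma_a^2.\tag{3}
$$

We measure the effect of staleness at step size $\eta$ by
$$
\omega=\frac{\eta\lambda}{\Delta}\times\begin{cases}\tau\lambda+\sqrt{\tau V}&\text{for an oblivious schedule,}\\ \tau\lambda+\tau\sqrt V&\text{for a data-dependent schedule.}\end{cases}
$$
We also define the following functions of $\eta$:
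$$
\theta=\frac{\eta V}{\Delta}+\omega^2,\qquad \rho=\frac{\eta V_U}{\Delta}+\omega^2,\qquad \gamma=\frac{p\theta}{\epsilon}.
$$

**Condition 2 (Step Size).** We have $\gamma\le c_0$ and $\eta\lambda\le c_0$, where $c_0$ is a sufficiently small absolute constant.

Finally, set $\chi=0$ if $q\le2p+1$, which includes the usual case $q=p$. Set $\chi=n/q$ otherwise.

**Theorem 1.** *Run Algorithm 1 with constant step size $\eta$ under Conditions 1 and 2. For $x\ge0$ let*
$$
\Pi(\eta,x)=Cp\rho\,(x+\chi)+C\,\frac{np^4}{q\epsilon}\,e^{-cx}.
$$
*Then for every $K$,*
$$
\text{(a)}\quad\mathbf P(F_K)\le\Pi(\eta,\eta\Delta K),\qquad\qquad
\text{(b)}\quad\mathbf P\big(\phi(Y_K)>\epsilon\big)\le C\gamma+\Pi(\eta,\eta\Delta K).
$$

The events $F_K$ decrease with $K$, so (a) may also be evaluated at any earlier time.

To compare with (1), assume AVC and write $\nu=\eta\sigma_a^2/\Delta$. Let $\bar\tau=\tau+\sqrt{\tau n}$ for an oblivious schedule and $\bar\tau=\tau+\tau\sqrt n$ for a data-dependent one. By (3),
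$$
\theta=n\nu+\nu^2\bar\tau^2,\qquad\rho=q\nu+\nu^2\bar\tau^2,\qquad\eta\lambda\le2\nu .
$$

**Corollary 1.** *Assume AVC. Let $0<\delta\le1/2$ and $\ell=\log\frac{np}{q\epsilon\delta}$. For a suitable constant step size, $\mathbf P(F_K)\le\delta$ with*
$$
K=O\!\left(\frac{\sigma_a^2\,\ell}{\Delta^2}\left[\frac{np}{\epsilon}+\frac{pq(\ell+\chi)}{\delta}+\bar\tau\sqrt{\frac p\epsilon+\frac{p(\ell+\chi)}{\delta}}\ \right]\right).
$$

*Proof.* Take $\eta\Delta K$ to be a large multiple of $\ell$, so that the second term of $\Pi$ is at most $\delta/2$. Then take $1/\nu$ to be a large multiple of the bracket. This gives Condition 2 and makes the first term at most $\delta/2$. ∎

Three cases show the gain over (1).

- For $\tau=0$ and constant $\delta$, the count is $O(\sigma_a^2\Delta^{-2}np(\epsilon^{-1}+\log p)\ell)$ for every $q$. The count from (1) is $O(\sigma_a^2\Delta^{-2}np^3\epsilon^{-1}\ell)$.
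- For $q=p$ and constant $\delta$, the delay term is dominated by the first term when $\bar\tau\le n\sqrt{p/\epsilon}\,/\sqrt{1+\epsilon\ell}$. This gives the thresholds stated in the introduction.
- For constant $p=q$, $\epsilon$ and $\sigma_a/\Delta$, take $\nu=c/n$ and $K=O(n\log n)$ in Theorem 1. The failure probability is $O((1+\tau)n^{-1}\log n)$ for oblivious schedules and $O((1+\tau^2)n^{-1}\log n)$ for data-dependent ones. At this $K$, the bound (1) is a constant.

Decreasing the step size separates the logarithm from $1/\epsilon$.

**Theorem 2.** *Assume Condition 1. Let $x\ge1$ and $0<\eta_-\le\eta_+$, with $p\,\theta(\eta_+)\le c_0$ and $\eta_+\lambda\le c_0$. There is an explicit non-increasing sequence of $K\le C\Delta^{-1}(x/\eta_++1/\eta_-)$ step sizes for which*
$$
\mathbf P\big(\phi(Y_K)>\epsilon\big)\le C\gamma(\eta_-)+\Pi(\eta_+,x).
$$

For example, assume AVC and $q=p$, and let $x=C\log(n/\epsilon)$. Suppose that $p\le n/x$ and $\bar\tau^2\le n^2p/x$. Choose $\eta_\pm$ so that $\nu_+=c/(np)$ and $\nu_-=\epsilon\nu_+$. Then the output has error at most $\epsilon$, with probability at least $0.9$, after
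$$
O\big(\sigma_a^2\Delta^{-2}\,np\,(\log n+\epsilon^{-1})\big)\ \text{ iterations.}
$$

### 3.1 Martingale Technique

The full proof is in Appendix C. It has three parts.

First, we group the iterations into blocks of length about $1/(\eta\lambda)$ and append the pending updates to the state. Each block then acts as one step of a sequential stochastic power iteration in a larger space. The samples of this iteration are biased and non-symmetric, and they can have high rank even when the $\tilde A_k$ have rank one. So the rest of the proof cannot use a rank condition.

Second, for $q=p$, we follow a reference trajectory that starts at the solution and uses the same samples and schedule. We stop it when its error, or a single jump, becomes too large. A quadratic bound on a matrix inverse controls this trajectory using second moments only.

Third, we show that the run forgets its starting point. The difference between the actual and reference trajectories factors exactly through a Schur complement $Z_t$ and an inverse block $H_t$ of the product of the block maps. The product of their norms is a supermartingale that decays geometrically. The remaining factor involves the inverse of a shifted Gaussian matrix, which can be bounded whatever the shift. As a result, the small initial overlap costs only a logarithm in time and places no restriction on the step size or the delay.

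## 4 Application Examples

### 4.1 Entrywise Sampling

Let $\tilde A=n^2A_{ij}e_ie_j^T$ with $i$ and $j$ independent and uniform. Then $\mathbf E\|\tilde Ay\|^2=n^2\sum_j\|Ae_j\|^2y_j^2$. Condition 1 therefore holds with
$$
V=n^2\max_j\|Ae_j\|^2,\qquad V_U=V\max_i\|Ue_i\|^2 .
$$
If the entries of the unit eigenvectors are at most $\mu/\sqrt n$ in magnitude, then $V\le\mu^2n\|A\|_F^2$ and $V_U\le\mu^4q\|A\|_F^2$. The case $p=1$ is the problem treated in [2].

### 4.2 Rectangular Entrywise Sampling

Let $M$ be a rectangular matrix whose squared entries are at most $\xi$ times their average. Sampling entries of its symmetric dilation satisfies AVC with $\sigma_a^2=2\xi\|M\|_F^2$ [1, §4.2]. These samples have rank two, so (1) applies only for $p=1$. Theorem 1 recovers a $p$-dimensional singular subspace in one run.

### 4.3 Mini-batches

A mini-batch of size $\tau+1$ is the oblivious schedule with $S_{k,j}=I$ when $j$ and $k$ lie in the same batch, and $S_{k,j}=0$ otherwise. So the oblivious delay threshold is also an admissible batch size. This applies to every distribution satisfying AVC, including the trace and subspace sampling distributions of [1].

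## 5 Conclusion

Alecton converges globally under a variance bound alone, at every rank, and it tolerates delays nearly linear in the dimension. Our analysis assumes an eigengap, exact arithmetic, atomic row operations, bounded delays and a schedule that does not depend on $Y_0$. For $q\ge2p+2$, the term $\chi$ lowers the tolerable delay. It can be avoided by applying the theorem with $q$ in place of $p$, and we do not know whether it is otherwise needed.

## Appendix A: Negative Results

In this appendix $q=p$. Fix $\sigma$, a gap $0<\Delta\le\sigma/8$ and a step size $\eta$, and put $\nu=\eta\sigma^2/\Delta$. An *instance* is a sampling distribution with gap $\Delta$ that satisfies AVC with $\sigma_a=\sigma$.

The first two propositions show that staleness can cause a persistent error of order $p\nu^2\tau^2$ for oblivious schedules, and of order $n\nu^2\tau^2$ for data-dependent schedules with $p=1$. At the sequential step size $\nu\asymp\epsilon/(np)$, keeping this error below a small $\epsilon$ forces $\tau=O(n\sqrt{p/\epsilon})$ and $\tau=O(\sqrt{n/\epsilon})$, respectively.

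**Proposition 1 (Oblivious delays).** *For $n\ge2p$ and $\tau\ge1$, some instance and oblivious schedule have $\lim_k\phi(Y_k)\ge cp\min(1,\nu\tau)^2$ almost surely.*

*Proof.* Let $d=\Delta/2$ and $a=\sigma-d$. Let $\tilde A=A$ consist of $p$ diagonal blocks $\begin{pmatrix}a&d\\d&a\end{pmatrix}$, padded with zeros. Always read the second row of each block with delay $\tau$. Each pair of coordinates obeys
$$
x_{k+1}=x_k+\eta(ax_k+dz_{k-\tau}),\qquad z_{k+1}=z_k+\eta(dx_k+az_{k-\tau}).
$$
The transition matrix of $(x_k,z_k,\dots,z_{k-\tau})$ is nonnegative and primitive. Let $r$ be its Perron root and $(1,u,\dots,ur^{-\tau})$ its Perron vector. Then
$$
(r-1)/\eta=a+dur^{-\tau}=d/u+ar^{-\tau}.
$$
Hence $r\ge1+\eta a$ and $d(1/u-u)=(1-r^{-\tau})(a-du)$.

By the Perron–Frobenius theorem, $r^{-k}Y_k$ converges. Almost surely, the columns of the limit span the $p$ copies of $(1,u)$. Thus $\phi(Y_k)\to p\big(\frac{1-u}{1+u}\big)^2$.

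If $u\notin[1/2,2]$, this limit is at least $p/9$. Otherwise $a-du\ge\sigma/2$. Since $1-r^{-\tau}\ge\frac12\min(1,\eta a\tau)$, we then get $|1-u|\ge c\min(1,\nu\tau)$. ∎

No choice of step sizes preserves the $O(n\log n)$ count when $\tau\gg n$. To see this, take $p=1$, $\tilde A=A=\operatorname{diag}(\sigma,\sigma-\Delta,\dots,\sigma-\Delta)$, and mini-batches. A full or partial batch multiplies $Y$ by $I+hA$ for some $h\ge0$. It therefore multiplies $\phi$ by at least $(1-\Delta/\sigma)^2$. By Markov's inequality, $\phi(Y_0)\ge n/2-1$ with probability at least $1/2$. On that event, for large $n$, success takes $\Omega(\tau\log n)$ iterations.

**Proposition 2 (Data-dependent delays).** *For $p=1$ and $\tau\ge1$, some instance and data-dependent schedule have $\limsup_K\frac1K\sum_{k<K}\phi(Y_k)\ge cn\min(1,\nu\tau)^2$ almost surely.*

*Proof.* Let $A$ be diagonal with distinct eigenvalues, where $\lambda_1=\sigma/2$, $\lambda_2=\lambda_1-\Delta$ and $\lambda_n\ge\lambda_1-2\Delta$. Let $\tilde A_k=A+\xi_k\lambda_1\sum_{i\ge2}e_ie_1^T$ with independent uniform signs $\xi_k$. Only diagonal matrices commute with $A$, so AVC holds. Hide rows $2,\dots,n$ of $D_j$ for $\tau$ iterations exactly when $\xi_j=-1$.

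The first coordinate grows by the factor $r=1+\eta\lambda_1$ at each step. Fix $i\ge2$. Let $z_k$ and $\hat z_k$ be the $i$th coordinates of $Y_k$ and $\hat Y_k$, each divided by the first coordinate. For $k\ge\tau$,
$$
rz_{k+1}=z_k+\eta(\lambda_i\hat z_k+\lambda_1\xi_k),\qquad
\hat z_k=z_k-\eta\sum_{l=1}^\tau r^{-l}\,\frac{1-\xi_{k-l}}2\,(\lambda_i\hat z_{k-l}-\lambda_1).
$$

Work on the event that the limit superior is finite. There $\sum_{k<K}z_k^2=O(K)$, and the first equation gives the same bound for $\hat z_k$. By the martingale strong law, the time averages of $\xi_k$ and $\xi_k\hat z_k$ tend to zero.

Now average both equations over time. The time average of $z_k$ tends to $f/(f+\lambda_1/\lambda_i-1)$, where $f=(1-r^{-\tau})/2$. Since $\lambda_1/\lambda_i-1\le8\Delta/\sigma$, this limit is at least $c\min(1,\nu\tau)$. Apply Jensen's inequality and sum over $i$. ∎

For $p=1$ and $\tau=0$, optimizing Theorem 1(a) over $K$ gives a failure probability of $O(\nu\log\frac n{\epsilon\nu})$. The next bound matches this whenever $\nu\ge(\epsilon/n)^{O(1)}$.

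**Proposition 3 (Failure probability).** *For $p=1$, $\tau=0$, $n\ge8$ and $\nu\le1$, some instance has $\mathbf P(F_K)\ge c\min(1,\nu\log(n/\epsilon))$ for all $K$.*

*Proof.* Let $\tilde A=\xi e_1e_1^T$. With probability $\pi=\eta^2\sigma^2/2$, let $\xi=-1/\eta$. Otherwise let $\xi=(\Delta+\pi/\eta)/(1-\pi)$, which is at most $2\Delta$. Then $\mathbf E\xi=\Delta$ and $\mathbf E\xi^2\le\sigma^2$.

The first value erases the first coordinate permanently. The second divides $\phi$ by at most $e^{4\eta\Delta}$. With probability at least $1/2$ we have $\phi(Y_0)\ge n/2-1$, and then success is impossible during the first $k_0=\lfloor\log(n/\epsilon)/(8\eta\Delta)\rfloor$ steps. An erasure occurs during these steps with probability $1-(1-\pi)^{k_0}$, and $\pi k_0\ge\nu\log(n/\epsilon)/32$. ∎

Finally, the term $C\gamma$ in Theorem 1(b) is necessary, including its factor $p$. This is so even for the weaker success criterion of [1].

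**Proposition 4 (Last iterate).** *Let $n\ge2p$, $\tau=0$, $\epsilon\le1/2$ and $\gamma=np\nu/\epsilon\le1$. For some instance and every $K\ge1/(\eta\Delta)$, the iterate $Y_K$ violates the success criterion of [1] with probability at least $c\gamma$.*

*Proof.* Let $A=\Delta\sum_{j\le p}e_je_j^T$ and $h=10\sqrt\epsilon/\eta$. With probability $\pi=(n-p)p\sigma^2/(2h^2)$, let $\tilde A=A\pm he_ie_j^T$, where the sign, $i>p$ and $j\le p$ are uniform. Otherwise let $\tilde A=A$. Then AVC holds and $\gamma\eta\Delta/400\le\pi\le1$.

Let $W_k$ be the lower block of $Y_k$ times the inverse of its upper $p\times p$ block. Each step adds $\eta$ times the lower-left noise block to $W_k$ and then divides by $1+\eta\Delta$. With probability at least $c\gamma$, a jump occurs in the last $\lfloor1/(\eta\Delta)\rfloor$ steps. It contributes to $W_K$ a term of norm greater than $3\sqrt\epsilon$. For at least one of its two signs, $\|W_K\|^2>9\epsilon$. The criterion requires $\|W_K\|^2\le\epsilon/(1-\epsilon)$. ∎

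## Appendix B: Comparison with Other Methods

The last column gives the delay that leaves the order of the iteration bound unchanged, with all parameters other than $n$ held constant.

| Analysis | Target rank | Samples | Delay |
|---|---|---|---|
| De Sa et al. [1] | any | variance only; rank one if $p>1$ | sequential |
| De Sa et al. [2] | 1 | entrywise | $O(1)$ |
| Jain et al. [4] | 1 | bounded, any rank | sequential |
| Allen-Zhu and Li [5]; Pham et al. [7] | any | bounded, rank one | sequential |
| Huang et al. [6] | any | bounded, any rank | sequential |
| Gu et al. [8] | 1 | variance only, any rank | sequential |
| This paper | any | variance only, any rank | $\tilde\Theta(n)$ oblivious; $\tilde\Theta(\sqrt n)$ data-dependent |

## Appendix C: Proofs of Main Results

### C.1 Definitions

From here on, $|\cdot|$ is the Frobenius norm, $\langle\cdot,\cdot\rangle$ is its inner product, and $\|\cdot\|$ is the operator norm. We work in an eigenbasis of $A$. The $S_{k,j}$ are then no longer diagonal, but we use only $\|S_{k,j}\|\le1$.

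For a matrix $X$ with at least $n$ rows, let $PX$ be its first $q$ rows and $QX$ the remaining rows. Extend the error by
$$
\phi(X)=\big|QX\,\big((PX)^TPX\big)^{-1/2}\big|^2 .
$$
This is invariant under right multiplication by invertible matrices, and it equals $|QX|^2$ when $PX$ has orthonormal columns. It follows that $\phi$ cannot increase when we delete columns of $X$ or rows of $QX$.

Suppose that $p<q\le2p+1$. Complete $Y_0$ to a uniform orthonormal $n\times q$ matrix. The columns evolve separately under (2), so it suffices to bound the error of the larger run. Replacing $p$ by $q\le3p$ changes only constants. **We may therefore assume that $q=p$ or $q\ge2p+2$.**

**Blocks.** We divide the run into blocks $t=0,\dots,T-1$. Block $t$ has $m_t$ iterations with a common step size $\eta^{(t)}$, and $\theta_t,\rho_t$ are the corresponding parameters. We require
$$
\tfrac1{32}\le\eta^{(t)}\lambda m_t\le\tfrac18,\qquad p\theta_t\le c_0.\tag{4}
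$$
Put $g=\Delta/(128\lambda)\le1/64$ and $\bar\rho=\max_t\rho_t$. We may assume $\bar\rho>0$, by slightly enlarging the variance bounds and passing to the limit. Write $\mathbf E_t$ for expectation given $Y_0$ and all samples before block $t$.

**Lifted state.** Consider one column $y_k$ of $Y_k$, at an index $k$ that starts a block. Write $D_j$ for the updates of this column. Earlier blocks affect the read at time $k+i$ only through $y_k$ and
$$
z_i=\sum_{j<k}S_{k+i,j}D_j,
$$
which vanishes for $i\ge\tau$. The *lifted state* is $(y_k,r_k)\in\mathbb R^{n+n\tau}$, where
$$
r_k=\begin{cases}\tau^{-1/2}(z_0,\dots,z_{\tau-1})&\text{for an oblivious schedule,}\\ \tau^{1/2}(D_{k-\tau},\dots,D_{k-1})&\text{for a data-dependent schedule.}\end{cases}
$$
In both cases each $z_i$ is linear in $r_k$, and
$$
\sum_i|z_i|^2\le\tau|r_k|^2.\tag{5}
$$
The recursion (2) can be run through a block from any lifted state, and it defines a random linear map. Let $B_t$ be this map for block $t$, divided by the positive scalar $(1+\eta^{(t)}\lambda_q)^{m_t}$. Define
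$$
M_t=B_{t-1}\cdots B_0\begin{pmatrix}I_n\\0\end{pmatrix}.
$$
The matrix $M_t$ is a function of the samples alone. If $k$ iterations make up the first $t$ blocks, then $\phi(Y_k)\le\phi(M_tY_0)$.

### C.2 Preliminaries

The next three lemmas are proved in Appendix D.

**Lemma 1 (Lifting).** *We have $B_t=\operatorname{diag}(\Lambda_t,\Gamma_t)+\Xi_t$, where $\Lambda_t\in\mathbb R^{q\times q}$ and $\Gamma_t$ are deterministic, $\|\Lambda_t^{-1}\|\le1$ and $\|\Gamma_t\|\le1-g$. For every matrix $X$ determined before block $t$,*
$$
\|\mathbf E_t\Xi_t\|\le b_t,\qquad\mathbf E_t|\Xi_tX|^2\le v_t|X|^2,\qquad\mathbf E_t|P\Xi_tX|^2\le w_t|X|^2 .
$$
*Here $b_t=C_1g\sqrt{\rho_t}$, $v_t=C_1g\theta_t$ and $w_t=C_1g\rho_t$, for an absolute constant $C_1$.*

**Lemma 2 (Quadratic bound for an inverse).** *Let $W$ and $\xi$ have the same size, let $\alpha$ be square, and put $u=\xi-W\alpha$. The quantity*
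$$
|W|^2+2\langle W,u\rangle+14\big(|\xi|^2+|W|^2|\alpha|^2\big)
$$
*is nonnegative. If $|\alpha|\le1/2$ and $W'=(W+\xi)(I+\alpha)^{-1}$, then this quantity is at least $|W'|^2$, and $|W'-W|\le2|u|$.*

**Lemma 3 (Shifted Gaussian).** *Let $J$ be a fixed $q\times q$ matrix plus a standard Gaussian matrix. Then $\mathbf P(|J^{-1}|>x)\le q^{3/2}/x$ for all $x>0$.*

Set $R^2=c_1/\bar\rho$. Choose the absolute constant $c_1$ small in terms of $C_1$, and then take $c_0\le c_1$. Since $\rho_t\le\theta_t\le c_0/p$, we obtain
$$
R^2\ge p,\qquad b_tR\le\frac g{1000},\qquad w_tR^2\le\frac g{1000},\qquad v_t\le\frac g{1000}.\tag{6}
$$

We track a process $X_{t+1}=B_tX_t$ with $p$ columns, and write $\phi_t=\phi(X_t)$.

- If $q=p$, let $X_t$ be the first $q$ columns of $M_t$. This is the reference trajectory, and $\phi_0=0$.
- If $q\ge2p+2$, let $X_t=M_tY_0$. The span of $Y_0$ is that of a Gaussian matrix. The mean of the inverse Wishart distribution then gives $\mathbf E\phi_0=(n-q)p/(q-p-1)\le2np/q$.

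In both cases $\mathbf E\phi_0\le2p\chi$.

We next describe one step, dropping the index $t$ where convenient. Suppose $\phi_t<\infty$. Right-multiply $X_t$ to obtain $\bar X=\binom OW$, where $O$ has orthonormal columns, so that $|W|^2=\phi_t$. Factor $\Lambda O=O'\Theta$, where $O'$ has orthonormal columns and $\Theta$ is square. Then $\|\Theta^{-1}\|\le1$. When $q=p$, take $O=O'=I$ and $\Theta=\Lambda$. Define
$$
\tilde X=\bar X\Theta^{-1},\qquad\tilde W=\Gamma W\Theta^{-1},\qquad\xi=Q\Xi\tilde X,\qquad\alpha_t=O'^TP\Xi\tilde X .
$$
These satisfy $|\tilde X|^2\le p+\phi_t$ and $|\tilde W|^2\le(1-g)^2\phi_t$. Moreover, $QB\tilde X=\tilde W+\xi$ and $O'^TPB\tilde X=I+\alpha_t$. The Gram matrix of $PB\tilde X$ therefore dominates $(I+\alpha_t)^T(I+\alpha_t)$, and so
$$
\phi_{t+1}\le\big|(\tilde W+\xi)(I+\alpha_t)^{-1}\big|^2\qquad\text{if }|\alpha_t|\le\tfrac12.\tag{7}
$$

Finally, define the events on which the process has not been stopped:
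$$
\mathcal E_0=\{\phi_0\le R^2\},\qquad\mathcal E_t'=\mathcal E_t\cap\{|\alpha_t|\le\tfrac12\},\qquad\mathcal E_{t+1}=\mathcal E_t'\cap\{\phi_{t+1}\le R^2\}.
$$
On $\mathcal E_t$ we have $|\tilde X|^2\le2R^2$.

### C.3 Main Proofs

We bound in turn the drift of $\phi_t$, the probability of being stopped, the time needed to reach a small error, and the influence of the starting point.

**Lemma 4 (Drift).** *On $\mathcal E_t$ we have $\mathbf E_t[\phi_{t+1}1_{\mathcal E_t'}]\le(1-g)\phi_t+C_2gp\theta_t$, where $C_2$ depends only on $C_1$.*

*Proof.* Combine (7) with Lemma 2. The quadratic bound is nonnegative, so it dominates $\phi_{t+1}1_{\mathcal E'_t}$ even when $|\alpha_t|>1/2$. Taking expectations with Lemma 1 gives
$$
\mathbf E_t[\phi_{t+1}1_{\mathcal E_t'}]\le(1-g)^2\phi_t+2b\big(\sqrt{\phi_t}+\phi_t\big)\sqrt{p+\phi_t}+14(v+w\phi_t)(p+\phi_t).
$$
Now use $p+\phi_t\le2R^2$, the bounds (6), and
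$$
2b\sqrt{\phi_t(p+\phi_t)}\le\frac g2\phi_t+\frac{2pb^2}g+2b\phi_t .
$$
The coefficient of $\phi_t$ is at most $(1-g)^2+g/2+47g/1000\le1-g$. The remainder is $p(2b^2/g+14v)\le C_2gp\theta_t$. ∎

Write $a_t=\mathbf E[\phi_t1_{\mathcal E_t}]$. Since $\phi_{t+1}>R^2$ on $\mathcal E'_t\setminus\mathcal E_{t+1}$, Lemma 4 gives
$$
a_{t+1}+R^2\,\mathbf P(\mathcal E_t'\setminus\mathcal E_{t+1})\le(1-g)a_t+C_2gp\theta_t.\tag{8}
$$

**Lemma 5 (Failure probability).** *We have $\mathbf P(\mathcal E_T^c)\le Cp\bar\rho\,(gT+\chi)$.*

*Proof.* Summing (8) over $t<T$ and using $\theta_t\le1$ yields
$$
g\sum_{t<T}a_t+R^2\sum_{t<T}\mathbf P(\mathcal E_t'\setminus\mathcal E_{t+1})\le2p\chi+C_2pgT .
$$
Markov's inequality gives $\mathbf P(\mathcal E_0^c)\le2p\chi/R^2$ and
$$
\mathbf P(\mathcal E_t\setminus\mathcal E_t')\le4w_t(p+a_t)\le4C_1g\bar\rho\,(p+a_t).
$$
Add the probabilities of these three ways of being stopped, and use $R^{-2}=\bar\rho/c_1$. ∎

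**Lemma 6 (Stopping time).** *Assume a constant step size satisfying Condition 2. Let $T_1=\lfloor T/2\rfloor$, and let $t_*$ be the first $t\ge T_1$ with $\phi_t\le\epsilon/4$. Then*
$$
\mathbf P(\mathcal E_T,\ t_*>T)\le(1+8p\chi/\epsilon)\,e^{-gT/4}.
$$

*Proof.* Take $c_0\le1/(8C_2)$, so that $C_2p\theta\le\epsilon/8$. By (8), $a_{T_1}\le2p\chi+\epsilon/8$. When $\phi_t>\epsilon/4$, the bound in Lemma 4 is at most $(1-g/2)\phi_t$. Hence $\mathbf E[\phi_t1_{\mathcal E_t}1_{t_*>t}]$ shrinks by the factor $1-g/2$ at each step from $T_1$ on. Apply Markov's inequality at $t=T$. ∎

**Lemma 7 (Forgetting the start).** *Let $q=p$. Let $\hat t$ be a stopping time for the samples, with $\lfloor T/2\rfloor\le\hat t\le T$. Then*
$$
\mathbf P\big(\mathcal E_{\hat t},\ \phi_{\hat t}\le\epsilon/4,\ \phi(M_{\hat t}Y_0)>\epsilon\big)\le Cnq^{5/2}\epsilon^{-1/2}e^{-gT/8}.
$$

*Proof.* Split $M_t$ after its first $q$ rows and columns into blocks $M^{ij}_t$. On $\mathcal E_t$ define
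$$
H_t=(M_t^{11})^{-1},\qquad W_t=M_t^{21}H_t,\qquad Z_t=M_t^{22}-W_tM_t^{12}.
$$
Here $W_t$ is the matrix $W$ of Section C.2.

*Step 1: recursions.* Put $\binom\beta\zeta=\Xi\binom0{Z_t}$. On $\mathcal E_{t+1}$,
$$
W_{t+1}=(\tilde W+\xi)(I+\alpha_t)^{-1},\qquad H_{t+1}=H_t\Lambda^{-1}(I+\alpha_t)^{-1},\qquad Z_{t+1}=\Gamma Z_t+\zeta-W_{t+1}\beta .
$$
The first two identities follow from $X_{t+1}H_t\Lambda^{-1}=B\tilde X$. For the third, note that a Schur complement is unchanged when a right multiple of the first block column is subtracted from the second. We may thus replace the second block column of $M_t$ by $\binom0{Z_t}$ before applying $B$.

*Step 2: $H_t$ grows slowly.* Apply Lemma 2 with $W=H_t\Lambda^{-1}$ and $\xi=0$. On $\mathcal E_t$ this gives
$$
\mathbf E_t\big[|H_{t+1}|^21_{\mathcal E_{t+1}}\big]\le(1+3bR+28wR^2)|H_t|^2\le(1+g/2)|H_t|^2 .
$$

*Step 3: $Z_t$ contracts.* Let $u=\xi-\tilde W\alpha_t$. On $\mathcal E_{t+1}$ we have $|W_{t+1}|\le R$ and $|W_{t+1}-\tilde W|\le2|u|$. Expanding the square gives
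$$
|Z_{t+1}|^21_{\mathcal E_{t+1}}\le|\Gamma Z_t|^2+2\langle\Gamma Z_t,\zeta-\tilde W\beta\rangle+4|Z_t||u||\beta|+2|\zeta|^2+2R^2|\beta|^2 .
$$
This holds on all of $\mathcal E_t$, because there the right side is at least $|\Gamma Z_t+\zeta-\tilde W\beta|^2\ge0$. By Lemma 1,
$$
\mathbf E_t|u|^2\le4R^2(v+wR^2),\qquad\mathbf E_t|\beta|^2\le w|Z_t|^2,\qquad\mathbf E_t|\zeta|^2\le v|Z_t|^2 .
$$
The Cauchy–Schwarz inequality and (6) now give
$$
\begin{aligned}
\mathbf E_t\big[|Z_{t+1}|^21_{\mathcal E_{t+1}}\big]&\le\Big((1-g)^2+4bR+8\sqrt{wR^2(v+wR^2)}+2v+2wR^2\Big)|Z_t|^2\\&\le(1-g)|Z_t|^2 .
\end{aligned}
$$

*Step 4: a supermartingale.* Let $\psi_t=|Z_t||H_t|$ on $\mathcal E_t$, and $\psi_t=0$ elsewhere. By Steps 2 and 3 and Cauchy–Schwarz, $\mathbf E_t\psi_{t+1}\le e^{-g/4}\psi_t$. Also $\psi_0\le\sqrt{nq}$. Optional stopping, applied to $e^{gt/4}\psi_t$, gives
$$
\mathbf E\psi_{\hat t}\le C\sqrt{nq}\,e^{-gT/8}.
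$$

*Step 5: the random start.* By the invariance of $\phi$, we may replace $Y_0$ by a standard Gaussian matrix $G=\binom{G_1}{G_2}$ independent of the samples. Let $J=G_1+H_tM_t^{12}G_2$. Then $PM_tG=M_t^{11}J$ and $QM_tG=M_t^{21}J+Z_tG_2$. Therefore
$$
(QM_tG)(PM_tG)^{-1}=W_t+Z_tG_2J^{-1}H_t .
$$
On the event in the lemma, taking $t=\hat t$, we must have $\psi_{\hat t}|G_2||J^{-1}|>\sqrt\epsilon/2$. Given the samples and $G_2$, the matrix $J$ is a shifted Gaussian. By Lemma 3, the event has probability at most
$$
2q^{3/2}\epsilon^{-1/2}\,\mathbf E\psi_{\hat t}\;\mathbf E|G_2| .
$$
Finally, $\mathbf E|G_2|\le\sqrt{nq}$. ∎

These lemmas bound the last iterate for any blocks satisfying (4). By (8),
$$
a_T\le2p\chi e^{-gT}+C_2pg\sum_{t<T}e^{-g(T-1-t)}\theta_t,
$$
and Markov's inequality gives $\mathbf P(\mathcal E_T,\ \phi_T>\epsilon/4)\le4a_T/\epsilon$. If $q\ge2p+2$, then $\phi(Y_K)\le\phi_T$. If $q=p$, we apply Lemma 7 with $\hat t=T$. Adding Lemma 5, we obtain in both cases
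$$
\mathbf P\big(\phi(Y_K)>\epsilon\big)\le Cp\bar\rho\,(gT+\chi)+C\frac{np^4}{q\epsilon}e^{-gT/8}+\frac{Cpg}\epsilon\sum_{t<T}e^{-g(T-1-t)}\theta_t.\tag{9}
$$

**Proof of Theorem 1.** Let $m=\lfloor1/(16\eta\lambda)\rfloor$. Since $\eta\lambda\le c_0$, we have $m\ge1/(32\eta\lambda)$. If $K<m$, then $\eta\Delta K\le1/8$ and both bounds are trivial.

Otherwise, divide the $K$ iterations into blocks with lengths in $[m,2m]$. Then (4) holds, and
$$
\eta\Delta K/16\le gT\le\eta\Delta K/4 .
$$
Part (b) follows from (9), whose last term is at most $Cp\theta/\epsilon=C\gamma$.

For part (a), Lemmas 5 and 6 bound the probability that $\mathcal E_T$ fails or that $t_*>T$. Outside these events, $\mathcal E_{t_*}$ holds and $\phi_{t_*}\le\epsilon/4$. If $q\ge2p+2$, success has then occurred. If $q=p$, success has occurred unless the event of Lemma 7 holds with $\hat t=\min(t_*,T)$. This stopping time depends only on the samples, as that lemma requires. The three probabilities sum to at most $\Pi(\eta,\eta\Delta K)$. ∎

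**Proof of Theorem 2.** Take $T=\lceil x/g\rceil$ blocks, with
$$
\eta^{(t)}=\min\big(\eta_+,\ \eta_-e^{g(T-1-t)/4}\big),\qquad m_t=\Big\lfloor\frac1{8\lambda\eta^{(t)}}\Big\rfloor .
$$
Then (4) holds and $\bar\rho\le\rho(\eta_+)$. The number of iterations satisfies
$$
K\le\frac1{8\lambda}\sum_{t<T}\Big(\frac1{\eta_+}+\frac{e^{-g(T-1-t)/4}}{\eta_-}\Big)\le\frac C\Delta\Big(\frac x{\eta_+}+\frac1{\eta_-}\Big).
$$
Since $\theta$ is the sum of a linear and a quadratic term in $\eta$, we have $\theta_t\le\theta(\eta_-)e^{g(T-1-t)/2}$. So the last term of (9) is at most $C\gamma(\eta_-)$. ∎

## Appendix D: Proofs of Lemmas

**Proof of Lemma 1.** Renumber the iterations of the block as $0,\dots,m-1$, and write $\eta$ for its step size. Put $s=\omega\Delta/\lambda=128g\omega$. Thus $s=\eta(\tau\lambda+\sqrt{\tau V})$ for an oblivious schedule and $s=\eta\tau(\lambda+\sqrt V)$ for a data-dependent one.

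Take $c_0\le2^{-12}$. From (4) and $\Delta\le2\lambda$ we get
$$
\eta\lambda\tau\le s\le2\sqrt\theta\le\tfrac1{32},\qquad\tau\le m,\qquad\eta^2mV\le\theta/4\le\tfrac1{64}.
$$
Start the block from a fixed unit vector $(y_0,r_0)$. Write $N_j=\tilde A_j-A$ and $|\cdot|_{L^2}=(\mathbf E_t|\cdot|^2)^{1/2}$. The read $\hat y_j$ is determined by the samples before $j$, so the vectors $N_j\hat y_j$ are martingale differences.

*Step 1: stale terms.* Let
$$
h^2=\max_{\mathcal J}\ \frac1\tau\sum_{j\in\mathcal J}|\hat y_j|_{L^2}^2,
$$
where $\mathcal J$ ranges over intervals of at most $\tau$ indices in the block. This is finite, by induction on $j$. If $\tau=0$, let $h=\max_j|\hat y_j|_{L^2}$ instead; all stale terms below then vanish.

We claim that, for each such $\mathcal J$ and each later index $i$,
$$
\Big|\sum_{j\in\mathcal J}S_{i,j}D_j\Big|_{L^2}\le sh.\tag{10}
$$
For an oblivious schedule, the terms $\eta S_{i,j}A\hat y_j$ contribute at most $\eta\lambda\tau h$. The terms $\eta S_{i,j}N_j\hat y_j$ are orthogonal in $L^2$, so they contribute at most $\eta\sqrt{\tau V}h$. For a data-dependent schedule, use the triangle inequality and $|D_j|_{L^2}\le\eta(\lambda+\sqrt V)|\hat y_j|_{L^2}$. This proves (10).

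Since $\tau\le m$, the final memory $r_m$ involves only updates from this block. We bound it by (10) in the oblivious case, and by the estimate on $|D_j|_{L^2}$ in the data-dependent case. Thus
$$
|r_m|_{L^2}\le sh,\qquad|y_i-\hat y_i|_{L^2}\le|z_i|_{L^2}+sh.\tag{11}
$$

*Step 2: $h\le4$.* Covering the block by intervals gives $\sum_{j<m}|\hat y_j|_{L^2}^2\le2mh^2$. From $y_i=y_0+\eta\sum_{j<i}(A+N_j)\hat y_j$ we get
$$
|y_i|_{L^2}\le1+\eta\big(\lambda\sqrt m+\sqrt V\big)\sqrt{2m}\,h\le1+\tfrac{\sqrt2}4h .
$$
With (11), this gives $|\hat y_i|_{L^2}\le1+|z_i|_{L^2}+h/2$. Take the root mean square over an interval and use (5). The result is $h\le2+h/2$, so $h\le4$.

*Step 3: the block map.* Unrolling (2) gives
$$
y_m-(I+\eta A)^my_0=\eta\sum_{j<m}(I+\eta A)^{m-1-j}N_j\hat y_j-\eta\sum_{j<m}(I+\eta A)^{m-1-j}A(y_j-\hat y_j).
$$
These powers of $I+\eta A$ have norm at most $2$ and commute with $U$. The output of the block differs from $((I+\eta A)^my_0,\,0)$ by three terms.

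- The first sum has mean zero and second moment at most $4\eta^2V\cdot32m\le16\eta V/\lambda$. Its first $q$ rows obey the same bound with $V_U$ in place of $V$.
- By (5) and (11), the second sum has $L^2$ norm at most $2\eta\lambda(\tau+4ms)\le3s$.
- The memory $r_m$ has $L^2$ norm at most $4s$.

Now divide by $(1+\eta\lambda_q)^m\ge7/8$. Let $\operatorname{diag}(\Lambda,\Gamma)$ be the map $(y,r)\mapsto((I+\eta A)^my,\,0)$ divided by this scalar. Then $\|\Lambda^{-1}\|\le1$, and
$$
\|\Gamma\|\le(1-\eta\Delta/2)^m\le e^{-2g}\le1-g .
$$
For every unit vector $x$, the remainder $\Xi$ satisfies
$$
|\mathbf E_t\Xi x|\le8s,\qquad\mathbf E_t|\Xi x|^2\le C\Big(\frac{\eta V}\lambda+s^2\Big),\qquad\mathbf E_t|P\Xi x|^2\le C\Big(\frac{\eta V_U}\lambda+s^2\Big).
$$
Substitute $s=128g\omega$ and $1/\lambda=128g/\Delta$, and sum over the columns of $X$. ∎

**Proof of Lemma 2.** Since $|u|^2\le2(|\xi|^2+|W|^2|\alpha|^2)$, the displayed quantity is at least $|W+u|^2\ge0$.

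Suppose that $|\alpha|\le1/2$. Then $W'=W+f$ with $f=u(I+\alpha)^{-1}$. We have $|f|\le2|u|$ and $f=u-f\alpha$. Hence
$$
|W'|^2-|W|^2-2\langle W,u\rangle=|f|^2-2\langle W,f\alpha\rangle\le4|u|^2+4|W||\alpha||u|\le6|u|^2+2|W|^2|\alpha|^2 .
$$
The right side is at most $14(|\xi|^2+|W|^2|\alpha|^2)$. ∎

**Proof of Lemma 3.** The matrix $J$ is almost surely invertible. The $i$th column of $J^{-1}$ has norm $1/d_i$, where $d_i$ is the distance from the $i$th row of $J$ to the span of the other rows. Given those rows, $d_i$ is the absolute value of a Gaussian variable with variance one. So $\mathbf P(d_i<a)\le a$ for all $a>0$. If $|J^{-1}|>x$, then some $d_i$ is less than $\sqrt q/x$. A union bound over $i$ completes the proof. ∎
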